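# The Optimal Completion Time of Concurrent Stochastic Optimization Tasks in Processing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A processing network usually serves several optimization tasks at once, and every subgradient computed for one task takes time from the others. We ask how soon all tasks can be finished when they are convex and Lipschitz, with arbitrary accuracy targets. For deterministic algorithms on $n$ processors with link delay $\tau$ and diameter $D$, we show that $M$ tasks of normalized accuracy $\varepsilon$ take time of order $\lceil M/n\rceil\varepsilon^{-2}+\sqrt{M\tau}\,\varepsilon^{-3/2}+M\varepsilon^{-1}+\tau D\varepsilon^{-1}$. The first three terms are necessary on every connected graph, and the last on rings, grids, stars and complete graphs. The $\varepsilon^{-3/2}$ term comes from a tight tradeoff: the number of communication rounds times the total number of subgradients must be at least of order $n\varepsilon^{-3}$. We also show that independent random switching among tasks can be polynomially slower than a fixed timetable, while coordinated random switching can be polynomially faster.**

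## I. Introduction

In distributed stochastic optimization, $n$ networked processors minimize an average $\frac1n\sum_i f_i$, and only Processor $i$ can sample subgradients of $f_i$. Learning from partitioned data and estimation in sensor networks both have this form. The running time of one convex Lipschitz task is well understood. It has a computation term of order $\varepsilon^{-2}$ and a communication term of order $\varepsilon^{-1}$, and the methods that attain it keep every processor busy [2], [3].

Shi and Eryilmaz [1] pointed out that a network is rarely reserved for one task. In their algorithm PUSSD, each processor tosses a coin in each iteration to decide which task to serve. They proved convergence, and their experiments showed gains over serving the tasks in sequence. They regarded time-division multiplexing as a form of sequential service, and they anticipated a tradeoff between computation and communication. Their work raises three questions that an analysis of one algorithm cannot settle. How much can sharing gain at best? What share of the network does each task need? How much of the gain requires randomness?

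We answer these questions for nonsmooth convex tasks. Our contributions are as follows.

- We give an algorithm that relays an iterate along short chains of processors and pipelines the tasks on a fixed timetable (Section II).
- We determine the best deterministic completion time for any list of accuracy targets (Theorem 1, Section III). All terms caused by sharing are matched up to absolute constants on every graph. At high accuracy, $n$ tasks finish in the same order of time as one.
- We determine the least computation with which a deterministic algorithm can meet a given deadline (Theorem 2, Section III). The lower bound on the *product* of computation and communication is our main technical step.
- We prove a lower bound for independent switching that holds for every update rule, and we determine the cost of sharing for general randomized algorithms up to logarithms (Section IV).

### A. Related Works

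Lan, Lee and Zhou [2] and Scaman et al. [3] solve one task with $O(\varepsilon^{-1})$ network averaging steps and $O(\varepsilon^{-2})$ subgradients per processor. Running $M$ copies therefore costs $M\varepsilon^{-2}$ in computation time. The cyclic incremental method has the same total cost, while its randomized version saves a factor $n$ but communicates after every subgradient [4]. Recent work on unequal update rates [5] and limited bandwidth [6] also treats one task. Tradeoffs between computation and communication have been studied for particular consensus methods [7].

The known lower bounds for our function class constrain each resource separately. One needs $\Omega(\varepsilon^{-2})$ sequential queries [8], [9], $\Omega(\varepsilon^{-1})$ rounds [10], [3], and, without randomization, $\Omega(n\varepsilon^{-1})$ queries in total [11]. The intermittent communication bound of [12] concerns one smooth objective common to all machines. To our knowledge, neither the product bound nor the optimal time for concurrent tasks was known.

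Our hard functions place copies of Nemirovski's function [8] between the links of the chain in [10], [11]. Withholding a link from the first half of the processors is an idea of Woodworth and Srebro [11]. Our algorithm combines consensus ADMM [13], inexact local steps as in [2], and an iterate that travels between processors as in [4], [14]. Our randomized upper bound rests on the estimator of Asi et al. [15].

### B. Notation

The norm $\|\cdot\|$ is Euclidean, and $\pi_\chi$ is the projection onto $\chi$. The hop distance is $\mathrm{dist}$, and $D$ is the diameter. We write $\Delta$ for the largest distance between two sets of at least $n/4$ processors each, so $1\le\Delta\le D$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. Model and Basic Algorithm

The network is a connected undirected graph with $n\ge2$ processors. It serves $M$ tasks, each of the form

$$\min_{x\in\chi} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

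Each task has its own functions, domain and constants. We omit the task index $m$ when possible and denote a minimizer by $x^*$.

**Assumption 1.** *Each $f_i$ is convex and $C$-Lipschitz on $\chi$. A query by Processor $i$ at $x\in\chi$ uses a fresh sample and returns $\tilde g$ with $\mathbb E\tilde g\in\partial f_i(x)$ and $\mathbb E\|\tilde g\|^2\le C^2$.*

**Assumption 2.** *The set $\chi$ is closed and convex, and lies within distance $R$ of a known point $x^0\in\chi$.*

Task $m$ has an accuracy target $\varepsilon_m$. We call $\Lambda_m=C_mR_m/\varepsilon_m$ its *difficulty* and put

$$\Lambda=\max_m\Lambda_m,\qquad S_p=\sum_{m=1}^M\Lambda_m^p\quad(p=1,2,3).$$

We assume $\Lambda_m\ge72$. The deterministic upper bounds need only $\Lambda_m\ge1$.

Time consists of slots $1,\dots,K$. In each slot a processor makes at most one query, for a task of its choice. As in [3], a message crosses a link in time $\tau\ge0$, and other operations are free. Formally, $(i',t')$ is in the *past* of $(i,t)$ if

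$$t'+1+\tau\,\mathrm{dist}(i',i)\le t.\tag{2}$$

The action of Processor $i$ in slot $t$ is an arbitrary function of the answers in its past. A randomized algorithm may also use shared coins. At time $K+1$ every processor outputs a feasible point for every task, under the same rule.

An algorithm *succeeds* if, in every dimension and on every instance, each output for Task $m$ has expected optimality gap at most $\varepsilon_m$. Let $K_{\rm det}$ and $K_{\rm rand}$ be the least $K$ for which a deterministic or a randomized algorithm succeeds. Our lower bounds hold even when queries return exact values and subgradients, and they make no linear span assumption.

The vertices of a connected graph can be ordered so that consecutive ones are within distance 3 [16]. Given an integer $1\le\ell\le n$, we cut this order into $q=\lceil n/\ell\rceil$ *segments* of at most $\ell$ processors. Each segment owns one vector $u$ per task, called its *baton*.

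**Algorithm 1** Relayed Stochastic Subgradient Method, for one task

1. **Input:** number of passes $T$, steps per visit $k$, segment length $\ell$, parameters $\beta,\eta>0$.
2. Set $z^0$ and all batons to $x^0$. Set $y_i^0=0$ for all $i$.
3. For each pass $j=1,\dots,T$:
   - In each segment, the baton visits the processors in order and then returns to the first. On its visit to Processor $i$, repeat $k$ times: query $\tilde g$ at $u$ and set
   $$u\leftarrow\pi_\chi\left\{\frac{u-\eta(\tilde g+y_i^{j-1})+\eta\beta z^{j-1}}{1+\eta\beta}\right\}.\tag{3}$$
   - Let $x_i^j$ be the mean of the $k$ points produced at Processor $i$.
   - Compute $z^j=\frac1n\sum_i x_i^j$ on a breadth-first tree, and set $y_i^j=y_i^{j-1}+\beta(x_i^j-z^j)$.
4. **Output:** $\bar z=\frac1T\sum_{j=1}^Tz^j$.

The baton lets a processor continue the work of its predecessor instead of repeating it. The multipliers $y_i$ correct the bias caused by the fixed order. Only one processor per segment works on a given task at any moment, so the rest can serve other tasks. Each pass sends $O(n)$ vectors per task over links.

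## III. Completion Time under Deterministic Switching

We begin with the convergence of Algorithm 1.

**Proposition 1.** *Suppose Assumption 1 holds, $\chi$ is compact and convex, and $\mathbb E\|x^0-x^*\|^2\le R^2$. With $\beta=C/R$ and $\eta=\frac{R}{2C}\sqrt{q/(nTk)}$,*

$$\mathbb E f(\bar z)-f(x^*)\le CR\left(\frac1T+2\sqrt{\frac{q}{nTk}}\right).\tag{4}$$

The proof is in Appendix A. Longer segments save computation but make each pass slower. Our main result shows that balancing these effects is optimal.

**Theorem 1.** *Under Assumptions 1 and 2, let*

$$\Phi=\Lambda^2+\frac{S_2}{n}+S_1+\sqrt{\tau S_3}.\tag{5}$$

*On every connected graph,*

$$K_{\rm det}=O(\Phi+\tau D\Lambda)\qquad\text{and}\qquad K_{\rm det}=\Omega(\Phi+\tau\Delta\Lambda).$$

*The upper bound is attained by Algorithm 1 on a timetable fixed in advance.*

Appendix B proves the upper bound and Appendix C the lower bound.

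**Remark 1.** The bounds agree when $\Delta=\Theta(D)$. This holds for complete graphs, stars, paths, rings and grids of fixed dimension. They also agree on every graph when $\tau D\Lambda=O(\Phi)$. The only term that can differ between them is already present for a single task.

For $M$ tasks of equal difficulty,

$$\Phi=\Theta\left(\lceil M/n\rceil\Lambda^2+M\Lambda+\sqrt{M\tau}\,\Lambda^{3/2}\right).$$

If $M\le n$ and $\Lambda\ge(1+\tau)M$, this is $\Theta(\Lambda^2)$. The tasks then finish in the time that (5) allows for one of them, although each has data on every processor.

The last term in (5) comes from the following tradeoff.

**Theorem 2.** *Consider one task under Assumptions 1 and 2, on any connected graph, with a deadline $K\ge324(\Lambda^2+\tau D\Lambda)$. The least worst-case number of queries of a successful deterministic algorithm is*

$$\Theta\left(\Lambda^2+n\Lambda+\frac{n\tau\Lambda^3}{K}\right).\tag{6}$$

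This is also proved in Appendices B and C. Since $K/\tau$ counts communication rounds, rounds times queries must be $\Omega(n\Lambda^3)$. In particular, the $n\Lambda^2$ subgradients used in [2], [3] are unavoidable for a deterministic algorithm with $O(\Lambda)$ rounds. Dividing (6) by $nK$ gives the share of the network that a task needs, which is the role of the parameter $p$ in [1].

**Remark 2.** The lower bound uses a chain of $\Theta(\Lambda)$ links that must be found in order. Each link is hidden behind decoys, and the domain has room for $\Theta(\Lambda^2)$ decoys in total. Processors working in the same round cannot inform each other, so they can all be shown the same decoys. With $P$ rounds, each round can afford about $\Lambda^2/P$ of them. The adversary releases a link only after half of the processors have exhausted the decoys of some round. Each link thus costs about $n\Lambda^2/P$ queries.

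The same law governs strongly convex tasks.

**Corollary 1.** *Suppose Assumption 1 holds and the local functions of Task $m$ are $\mu_m$-strongly convex on an arbitrary closed convex domain. Then Theorem 1 holds with $\Lambda_m=C_m/\sqrt{\mu_m\varepsilon_m}$, provided $\Lambda_m\ge204$, with Algorithm 1 restarted in stages.*

*Proof.* We have $\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le C\|x-x^*\|$. So the domain is bounded and the initial gap is at most $2C^2/\mu$. Run stages $s=\dots,2,1,0$, where a task joins stage $s$ if $2^s\varepsilon<2C^2/\mu$. The stage reduces its expected gap from $2^{s+1}\varepsilon$ to $2^s\varepsilon$. Proposition 1 applies with $R^2=2^{s+2}\varepsilon/\mu$, so the difficulty in this stage is $2^{1-s/2}\Lambda_m\ge1$. The time bounds of the stages sum geometrically.

Conversely, take a convex task with constants $C/2$ and $R=\sqrt{2\varepsilon/\mu}$, and add $\frac\mu2\|x-x^0\|^2$ to each $f_i$. Assumption 1 holds with constant $C$ because $\mu R\le C/2$. An $\varepsilon$-solution of the new task is a $2\varepsilon$-solution of the original, whose difficulty is $\Lambda_m/\sqrt8\ge72$. □

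## IV. Completion Time under Probabilistic Switching

We say that an algorithm uses *independent switching* if each pair (processor, slot) is independently assigned to Task $m$ with a fixed probability $p_m$, and may query only that task. This is the allocation rule of [1]. The updates and messages may be arbitrary.

**Theorem 3.** *A successful algorithm with independent switching satisfies, for every $m$,*

$$K=\Omega\left(\frac{\Lambda_m^2}{p_m+(\ln n)/(1+\tau)}\right).$$

For equal tasks, some $p_m$ is at most $1/M$. When $\tau\ge M\ln n$, independent switching therefore needs $\Omega(M\Lambda^2)$ slots, the computation time of sequential service. Coordinated randomness does better.

**Theorem 4.** *Under Assumptions 1 and 2, let $\Psi=\Lambda^2+S_2/n$. On every connected graph,*

$$K_{\rm rand}=O(\Psi\log^2\Lambda+\tau D\Lambda)\qquad\text{and}\qquad K_{\rm rand}=\Omega(\Psi+\tau\Delta\Lambda).$$

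Appendix C proves both lower bounds, and Appendix D proves the upper bound. Up to logarithms, randomization removes exactly the terms $S_1$ and $\sqrt{\tau S_3}$ from (5).

One example separates the three kinds of switching. Take the complete graph and equal tasks with $M=n=\tau=\Lambda$.

| Method of sharing | Completion time |
|---|---|
| $M$ copies of a single-task method [2], [3] | $O(\Lambda^3)$ |
| Independent switching, any update rule | $\Omega(\Lambda^3/\log\Lambda)$ |
| Best deterministic algorithm | $\Theta(\Lambda^{5/2})$ |
| Best randomized algorithm | $\Omega(\Lambda^2)$ and $O(\Lambda^2\log^2\Lambda)$ |

## V. Conclusion

We determined the cost of sharing a processing network among nonsmooth convex tasks, up to constants for deterministic algorithms and up to logarithms for randomized ones. The deterministic cost involves the first three power sums of the task difficulties, and the third reflects a tight tradeoff between computation and communication. Our bounds are worst-case over the dimension, assume known difficulties, and charge for link delay but not for bandwidth. Relaxing these conditions, and closing the gap between $D$ and $\Delta$ on graphs such as expanders, are left open.

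## Appendix A: Proof of Proposition 1

Consider a step $u\to u^+$ at Processor $i$ in pass $j$, and write $y=y_i^{j-1}$ and $z=z^{j-1}$. By (3), $u^+$ minimizes $\langle\tilde g+y,x\rangle+\frac\beta2\|x-z\|^2+\frac1{2\eta}\|x-u\|^2$ over $\chi$. The optimality condition gives

$$\langle\tilde g+y+\beta(u^+-z),u^+-x^*\rangle\le\frac{\|u-x^*\|^2-\|u^+-x^*\|^2-\|u^+-u\|^2}{2\eta}.$$

By Assumption 1 and Young's inequality,

$$\begin{aligned}\mathbb E[f_i(u^+)-f_i(x^*)]&\le\mathbb E\big[\langle\tilde g,u-x^*\rangle+C\|u^+-u\|\big]\\&\le\mathbb E\big[\langle\tilde g,u^+-x^*\rangle+(C+\|\tilde g\|)\|u^+-u\|\big]\\&\le\mathbb E\Big[\langle\tilde g,u^+-x^*\rangle+\frac{\|u^+-u\|^2}{2\eta}\Big]+2\eta C^2.\end{aligned}$$

Define the convex function

$$\phi_i^j(x)=f_i(x)-f_i(x^*)+\langle y_i^{j-1}+\beta(x-z^{j-1}),x-x^*\rangle.$$

The two inequalities give

$$\mathbb E\phi_i^j(u^+)\le\frac1{2\eta}\mathbb E\big[\|u-x^*\|^2-\|u^+-x^*\|^2\big]+2\eta C^2.$$

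The distances telescope along the whole life of each of the $q$ batons. Applying Jensen's inequality within each visit, we obtain

$$\frac1{nT}\sum_{j,i}\mathbb E\phi_i^j(x_i^j)\le\frac{qR^2}{2\eta nTk}+2\eta C^2=2CR\sqrt{\frac q{nTk}}.\tag{7}$$

Next we bound the left side from below. We have $\sum_iy_i^j=0$ and

$$y_i^{j-1}+\beta(x_i^j-z^{j-1})=y_i^j+\beta(z^j-z^{j-1}).$$

Hence the inner products in $\phi_i^j(x_i^j)$, averaged over $i$, equal

$$\frac1{n\beta}\sum_i\langle y_i^j,y_i^j-y_i^{j-1}\rangle+\beta\langle z^j-z^{j-1},z^j-x^*\rangle.$$

Since $\langle a,a-b\rangle\ge\frac12(\|a\|^2-\|b\|^2)$, their sum over $j$ is at least

$$\frac1{2n\beta}\sum_i\|y_i^T\|^2-\frac\beta2\|x^0-x^*\|^2.$$

Also, $\frac1T\sum_jx_i^j-\bar z=y_i^T/(\beta T)$, so

$$\frac1T\sum_jf_i(x_i^j)\ge f_i(\bar z)-\frac{C\|y_i^T\|}{\beta T}.$$

Using $\frac12\|y\|^2-C\|y\|\ge-C^2/2$, the left side of (7) is at least

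$$\mathbb Ef(\bar z)-f(x^*)-\frac{C^2}{2\beta T}-\frac{\beta R^2}{2T}.$$

Substituting $\beta=C/R$ proves (4). □

## Appendix B: Proof of the Upper Bounds in Theorems 1 and 2

*Pipelining.* Let $M$ tasks have difficulties at most $\Lambda$. For an integer $1\le\ell\le\min\{n,\lceil\Lambda\rceil\}$, take

$$T=\lceil2\Lambda\rceil\le3\Lambda,\qquad k=\lceil16\Lambda/\ell\rceil\le18\Lambda/\ell.$$

Since $q\le2n/\ell$, the bound (4) is at most $CR/\Lambda$, and every task meets its target.

Number the tasks $m=0,\dots,M-1$ and the positions in a segment $r=0,\dots,\ell-1$. In each pass, position $r$ serves Task $m$ in the $k$ slots following offset $mk+r(k+\lceil3\tau\rceil)$. No processor has a conflict, and every baton arrives on time. A further $\lceil2\tau D\rceil$ slots suffice to average and to return the batons. A pass thus takes at most $Mk+2\ell k+3\tau\ell+2\tau D$ slots. The total time is at most

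$$54M\Lambda^2/\ell+108\Lambda^2+9\tau\ell\Lambda+6\tau D\Lambda,\tag{8}$$

and each task uses $nTk\le54n\Lambda^2/\ell$ queries.

*Theorem 2.* Take $M=1$ and $\ell=\min\{n,\lceil\Lambda\rceil,\lfloor K/(18\tau\Lambda)\rfloor\}$, where division by $\tau=0$ gives $\infty$. Then (8) is at most $K$, and the number of queries is of the order (6).

*Theorem 1.* With $\ell=\lceil\min\{n,\Lambda,\sqrt{M\Lambda/\tau}\}\rceil$, the time (8) is

$$O\left(\Lambda^2+M\Lambda^2/n+M\Lambda+\sqrt{\tau M\Lambda^3}+\tau D\Lambda\right).\tag{9}$$

To handle unequal tasks, let class $s$ consist of the $M_s$ tasks with $2^{s-1}<\Lambda_m\le2^s$. For nonempty classes put

$$A_s=4^s+M_s4^s/n+M_s2^s,\qquad B_s=M_s8^s.$$

Their sums satisfy $A=O(\Lambda^2+S_2/n+S_1)$ and $B\le8S_3$. Let $\sigma_s$ be the least power of two that is at least $2/(A_s/A+B_s/B)$. Then

$$\sum_s1/\sigma_s\le1,\qquad\sigma_sA_s\le4A,\qquad\sigma_sB_s\le4B.$$

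By Kraft's inequality there is a binary prefix code with lengths $\log_2\sigma_s$. Read its words as the low-order bits of slot numbers. This gives each class a residue class of slots modulo $\sigma_s$, and these sets are disjoint.

In its own slots, class $s$ can run any schedule that is valid for delay $\tau/\sigma_s$. Indeed, a separation of $1+(\tau/\sigma_s)\,\mathrm{dist}$ such slots is at least $1+\tau\,\mathrm{dist}$ real slots. By (9), the class finishes in time

$$\sigma_s\cdot O\left(A_s+\sqrt{\tau B_s/\sigma_s}+\tau D2^s/\sigma_s\right)=O\left(A+\sqrt{\tau B}+\tau D\Lambda\right).\qquad\square$$

## Appendix C: Proof of the Lower Bounds

### A. The hard functions

We make the following construction separately for each task. After rescaling, $\chi$ is the unit ball, $x^0=0$, $C=\sqrt2$ and $\varepsilon=\sqrt2/\Lambda_m$. Put

$$J=J_m=\lfloor\Lambda_m/36\rfloor\ge2,\qquad\gamma=J^{-1/2},\qquad\delta=\frac1{100J^4}.$$

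Then $\varepsilon<1/(24J)$.

We single out $J+J^2$ *special* coordinates $a_1,\dots,a_J,v_1,\dots,v_{J^2}$, whose positions are chosen in Lemma 3. Let $a_0$ be the constant $1/\sqrt{2J}$. The *terms of level* $j\in\{1,\dots,J\}$ are the following affine functions:

$$\begin{aligned}\text{decoys:}\quad&Q_{j,r}=\gamma a_{j-1}-v_r-2\delta r,\qquad1\le r\le J^2,\\\text{link:}\quad&L_j=\gamma a_{j-1}-\gamma a_j-2\delta(J^2+1).\end{aligned}$$

Terms are ordered by level, and within a level as $Q_{j,1},\dots,Q_{j,J^2},L_j$.

A *piece* is a sum of terms from distinct levels in which only the term of highest level may be a decoy. The empty sum is a piece. We order pieces by their last term, with the empty piece first and ties broken in a fixed way.

Each processor *holds* a set of terms, and $f_i$ is the maximum of the pieces formed from its terms. The oracle returns the value and gradient of the first such piece that attains the maximum. An instance is *admissible* if every link is held by at least $n/4$ processors. A special coordinate is *small* at $x$ if its absolute value there is at most $\delta$.

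**Lemma 1.** *Each $f_i$ is convex and $\sqrt2$-Lipschitz, and $\min_\chi f=0$. In an admissible instance, $f(x)\ge1/(6J)$ whenever $a_J$ is small at $x$.*

*Proof.* The gradient of a piece has entries in $\{-\gamma,0,\gamma\}$ on $a_1,\dots,a_J$. It has at most one other nonzero entry, equal to $-1$. Its squared norm is therefore at most 2.

The empty piece gives $f_i\ge0$. Take the point with all $a_j=a_0$, all $v_r=\gamma a_0$, and zeros elsewhere. It has norm 1 and makes every term negative, so $f=0$ there.

Finally, $f_i$ is at least the sum of the positive parts of its links. If $a_J$ is small, then

$$f\ge\frac14\sum_jL_j\ge\frac14\left(\frac1{\sqrt2J}-\delta-2\delta J(J^2+1)\right)\ge\frac1{6J}.\qquad\square$$

**Lemma 2.** *Let Processor $i$ query a point at which $a_j,\dots,a_J$ are small. Suppose $v_r$ is also small for every $Q_{l,r}$ with $l>j$ that it holds.*

*(a) The returned piece has no term of level above $j$.*

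*(b) Suppose in addition that it holds $Q_{j,r}$, and that $v_{r'}$ is small for every $Q_{j,r'}$ with $r'\ge r$ that it holds. Then the returned piece has no term after $Q_{j,r}$.*

*Proof.* Every held term of level above $j$ is nonpositive at the query. Deleting these terms from a piece gives an earlier piece of at least the same value. This proves (a).

For (b), every held term of level $j$ after $Q_{j,r}$ has value at most

$$\gamma a_{j-1}+\delta-2\delta(r+1)\le Q_{j,r}.$$

By (a), such a term would be last in the returned piece. Replacing it by $Q_{j,r}$ again gives an earlier piece of at least the same value. □

### B. Hidden coordinates cannot be guessed

An answer *reveals* the special coordinates that occur in the terms of its piece. An execution is *blind* if, at every query and output, all special coordinates of that task not revealed in its past are small. The next lemma adapts the random embedding argument of [8], [11] to adaptively chosen answers.

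**Lemma 3.** *For any algorithm and any $K$, one can choose the dimensions and the positions of the special coordinates so that the following holds with probability at least $3/4$ over the algorithm's coins. Every execution in which each answer is the value and gradient of some piece is blind, however the pieces are chosen.*

*Proof.* Give each special coordinate its own set of $d_0$ positions, and place it uniformly and independently in that set. A *pattern* assigns a piece, viewed as a list of terms, to every triple (processor, slot, task). The number of patterns does not depend on $d_0$.

Fix the coins and a pattern, and answer every query with the assigned piece. If the algorithm is undefined on a resulting history, extend it arbitrarily. The past relation is transitive. By induction, the action at $(i,t)$ therefore depends only on the positions of coordinates that occur in pieces assigned to its past.

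A point of the unit ball has at most $\delta^{-2}$ entries exceeding $\delta$ in absolute value. So any other given special coordinate fails to be small at $(i,t)$ with probability at most $1/(\delta^2d_0)$. For large $d_0$, a union bound over patterns, pairs $(i,t)$ and special coordinates makes the total failure probability at most $1/4$. By averaging, some placement has failure probability at most $1/4$ over the coins.

Every execution in the statement arises from a pattern: use its actual pieces, and the empty piece for triples that are not queried. □

From now on, fix a successful algorithm and such a placement. On an admissible instance, Markov's inequality shows that a given output has gap at least $1/(6J)$ with probability below $1/4$. Lemmas 1 and 3 then give:

**(∗)** *If all tasks are admissible, then for each task, with probability at least $1/2$, the execution is blind and reveals $a_J$. For a deterministic algorithm this holds with certainty.*

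### C. Bounds for all algorithms

Divide the slots into $P=\lceil K/(1+\lceil\tau\rceil)\rceil$ *rounds* of at most $1+\lceil\tau\rceil$ consecutive slots. By (2), no query has another processor's query from the same round in its past.

Let $W_m$ be the total number of queries for Task $m$, so $\sum_mW_m\le nK$. Let $Z_m$ be the sum, over rounds, of the largest number of queries for Task $m$ made by one processor in that round.

**Lemma 4.** *(a) $K\ge J_m(1+\tau\Delta)/2$ for every $m$. (b) There is an instance on which $\mathbb EZ_m\ge J_m^2/2$ for all $m$.*

*Proof.* (a) Take two sets of at least $n/4$ processors at distance $\Delta$. Give the odd links to one and the even links to the other, with no decoys. Consider a blind execution that reveals $a_J$.

Take an answer that reveals one of $a_j,\dots,a_J$ while no answer in its past does. By Lemma 2(a), its piece contains $L_j$. If $j\ge2$, Lemma 2(a) at level $j-1$ shows that $a_{j-1}$ is not small at this query. So $a_{j-1}$ was revealed in its past.

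Descending from $j=J$, we find $J$ queries that alternate between the two sets, each in the past of the next. Hence $K\ge(J-1)(1+\tau\Delta)$.

(b) Give every processor all links and all decoys of level 1, and consider a blind execution. Suppose the past of a query reveals only coordinates among $v_1,\dots,v_{r-1}$, where $r\le J^2$. By Lemma 2(b), its answer reveals only coordinates among $v_1,\dots,v_r$.

Thus each round advances the largest revealed index by at most its contribution to $Z_m$. If $Z_m\le J^2$, then $a_J$ is never revealed. By (∗), $Z_m>J^2$ with probability at least $1/2$. □

Since $Z_m\le\min\{K,W_m\}$, Lemma 4 gives

$$K=\Omega\left(\Lambda^2+S_2/n+\tau\Delta\Lambda\right).\tag{10}$$

This is the lower bound of Theorem 4. Lemma 4(a) and $J_m\ge2$ also give

$$P\le\frac{2K}{1+\tau},\qquad P+J_m\le\frac{4K}{1+\tau}.\tag{11}$$

*Proof of Theorem 3.* In a round of $h$ slots, the number $X_i$ of slots assigned to Task $m$ at Processor $i$ is binomial with parameters $h$ and $p_m$. By Jensen's inequality,

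$$\mathbb E\max_iX_i\le\ln\sum_i\mathbb Ee^{X_i}\le\ln n+2p_mh.$$

Therefore $J_m^2/2\le\mathbb EZ_m\le P\ln n+2p_mK$, and (11) completes the proof. □

### D. The adversary for deterministic algorithms

**Lemma 5.** *For every successful deterministic algorithm, there is an instance on which all tasks simultaneously satisfy*

$$W_m\ge\frac n3\max\left\{J_m,\ \frac{J_m^3}{P+J_m}\right\}.$$

*Proof.* We process the queries in order of slots, breaking ties by processor number. Each task has its own adversary, which we now describe.

*Construction.* Put $\kappa=\lfloor J^2/(P+J)\rfloor$. Initially nobody holds any term. The adversary goes through phases $j=1,\dots,J$, and every processor is *unmarked* at the start of each phase.

A *block* is a nonempty set consisting of all queries for this task that share a given round and phase. There are fewer than $P+J$ blocks, which we number $b=1,2,\dots$ in order. When Processor $i$ makes its $s$-th query of block $b$, in phase $j$, the adversary does the following.

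1. If $i$ is unmarked and $s\le\kappa$, it gives $i$ the decoy $Q_{j,(b-1)\kappa+s}$. If $i$ is unmarked and $s=\kappa+1$, it marks $i$.
2. It answers using the terms that $i$ now holds.
3. If $\lfloor n/2\rfloor$ processors are marked, it gives $L_j$ to all unmarked processors and ends the phase.

The choice of $\kappa$ keeps all decoy indices at most $J^2$. After phase $J$, queries are answered without further changes to the functions. If the execution ends during a phase $j$, we give $L_j$ to the unmarked processors and all later links to everybody.

The final instance is admissible, and each processor receives its terms in increasing order. By Lemma 3, the execution is blind.

*Consistency.* We show that the oracle of the final instance gives the same answers. The pieces available to a processor only increase. It therefore suffices to show that the piece chosen by the final oracle uses only terms held at the time of the answer.

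Consider the $s$-th query of Processor $i$ in block $b$ and phase $j$. None of $a_j,\dots,a_J$ has been revealed, and neither has any $v_{r'}$ with $r'>b\kappa$. All these coordinates are small at the query. Decoys of level above $j$ belong to later blocks, so Lemma 2(a) applies to the final function. It excludes all terms of level above $j$. There are now two cases.

- If $i$ is marked when the query is answered, it never receives another term of level $j$. The claim follows.
- Otherwise $i$ has just received $Q_{j,r}$ with $r=(b-1)\kappa+s$. The coordinates $v_r,\dots,v_{b\kappa}$ can have been revealed only to other processors in the current round. Those answers are outside the past of this query, so these coordinates are small too. Lemma 2(b) excludes every term after $Q_{j,r}$, and the claim follows.

This holds for every task, so the constructed execution is the true execution on the final instance.

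*Counting.* By (∗), $a_J$ is revealed. This can happen only after phase $J$ ends. Each phase marks $\lfloor n/2\rfloor\ge n/3$ processors, and each of them makes at least $\kappa+1$ queries in that phase. Hence $W_m\ge\frac n3J(\kappa+1)$. Finally, $\kappa+1\ge\max\{1,J^2/(P+J)\}$. □

Lemma 5 and (11) give

$$W_m\ge\frac n3\max\left\{J_m,\ \frac{\tau J_m^3}{4K}\right\}.\tag{12}$$

For one task, (12) and Lemma 4(b) prove the lower bound of Theorem 2. For $M$ tasks, we sum (12) and use $\sum_mW_m\le nK$ to obtain

$$K\ge\frac13\sum_mJ_m,\qquad K^2\ge\frac\tau{12}\sum_mJ_m^3.$$

Since $J_m=\Theta(\Lambda_m)$, these inequalities and (10) prove the lower bound of Theorem 1. □

## Appendix D: Proof of the Upper Bound in Theorem 4

Fix a task and an integer $T\ge2$, and let $\lambda=CT/R$. Define the Moreau envelopes

$$F_i(w)=\min_{x\in\chi}\Big\{f_i(x)+\frac\lambda2\|x-w\|^2\Big\},\qquad F=\frac1n\sum_iF_i,$$

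and denote the minimizer by $x_i(w)$. Each $F_i$ is convex and $\lambda$-smooth, with gradient $\lambda(w-x_i(w))$. On $\chi$ we have $\|\nabla F_i\|\le2C$ and $f-C^2/(2\lambda)\le F\le f$.

We use [15, Lemma 1 and Proposition 1] with cutoff $T^2$. Under Assumption 1, it provides an estimator $\hat x$ with

$$\|\mathbb E\hat x-x_i(w)\|\le\frac{8C}{\lambda T},\qquad\mathbb E\|\hat x-\mathbb E\hat x\|^2\le\frac{1024\,C^2\log_2T}{\lambda^2}.$$

The estimator first draws a random level, independently of $f_i$ and $w$. This level fixes its query budget, whose mean is $O(\log T)$.

*Convergence.* Let $\hat g(w)$ be the mean of $\lceil T\log_2T\rceil$ independent copies of $\lambda(w-\hat x)$, each computed at a uniformly random processor. The error $e=\nabla F(w)-\hat g(w)$ satisfies $\|\mathbb Ee\|\le8C/T$ and $\mathbb E\|e\|^2=O(C^2/T)$.

We run the accelerated method of [17] from $z^0=x^0$. For $j=1,\dots,T$ and $\theta_j=2/(j+1)$, set

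$$\begin{aligned}w^j&=(1-\theta_j)x^{j-1}+\theta_jz^{j-1},\\z^j&=\pi_\chi\Big\{z^{j-1}-\frac j{4\lambda}\hat g(w^j)\Big\},\\x^j&=(1-\theta_j)x^{j-1}+\theta_jz^j.\end{aligned}$$

Put $G_j=\frac{j(j+1)}2(F(x^j)-F(x^*))$. Smoothness and convexity give the first inequality below. The projection property and Young's inequality give the second.

$$\begin{aligned}G_j-G_{j-1}&\le j\langle\nabla F(w^j),z^j-x^*\rangle+\lambda\|z^j-z^{j-1}\|^2\\&\le2\lambda\big(\|z^{j-1}-x^*\|^2-\|z^j-x^*\|^2\big)+\frac{j^2\|e^j\|^2}{4\lambda}+j\langle e^j,z^{j-1}-x^*\rangle.\end{aligned}$$

Summing and using $\|z^{j-1}-x^*\|\le2R$, we get $\mathbb EG_T=O(CRT)$. Hence $\mathbb Ef(x^T)-f(x^*)=O(CR/T)$.

*Schedule.* Use the classes of Appendix B. For class $s$, choose $T=\Theta(2^s)$ so that every expected gap is at most half its target. All tasks in the class use the same random levels. For each copy of the estimator, draw a uniform shift $U$ and serve the $m$-th task of the class at Processor $m+U$ modulo $n$. Each task sees the distribution analyzed above, and each processor serves at most $\lceil M_s/n\rceil$ tasks per copy.

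Let $N$ be the sum of the query budgets of one task, so $\mathbb EN=O(T^2\log^2T)$. The class takes at most $\lceil M_s/n\rceil N+T\lceil2\tau D\rceil$ slots. To obtain a fixed deadline, draw the levels in advance conditioned on $N\le2\mathbb EN$. This event has probability at least $1/2$ and gaps are nonnegative, so the conditioning at most doubles each expected gap.

Serving the classes one after another takes

$$O\Big(\sum_{s:\,M_s>0}\big[(1+M_s/n)4^s\log^2\Lambda+\tau D2^s\big]\Big)=O(\Psi\log^2\Lambda+\tau D\Lambda)$$

slots. □
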